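# Local Steps Provably Accelerate FedGBO under Heavy-Tailed Client Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Federated Global Biased Optimiser (FedGBO) of Mills et al. holds a global momentum vector fixed while clients train locally. Its nonconvex convergence theorem requires bounded gradients and a common smoothness constant, and gives no benefit from taking $K>1$ local steps. We analyse the unmodified algorithm when the clients' smoothness constants have only a finite mean and their loss gaps have only a finite $r$-th moment, so that client gradients may have infinite variance. In this setting, local steps act as an implicit form of gradient clipping. With $S$ clients per round and exact local gradients, we show that optimally tuned FedGBO reaches a small accuracy $\varepsilon$ in
$$\Theta\Big(S^{-1}\varepsilon^{-2-\frac{2r}{r-1}}\big(1+K^{-1}\varepsilon^{-2}\big)^{\frac1{r-1}}\Big)$$
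rounds. For $r=2$, local steps lower the complexity from $\varepsilon^{-8}$ to $\varepsilon^{-6}$, with no similarity between clients. We also prove that no zero-respecting algorithm improves on the large-$K$ rate, even with clipping or variance reduction. Under the original assumptions, our theorem removes the gradient bound and the factor $(1-\beta)^{-1}$ in the noise term, and gives linear speedup in $S$.

## 1 Introduction

In cross-device Federated Learning (FL), a server repeatedly samples a few clients from a very large population, lets each take $K$ gradient steps on private data, and averages the resulting models [2]. Mills et al. [1] proposed FedGBO, which adds a global optimiser to these local steps without client state or extra uploads. Their main theorem treats momentum-SGD (SGDm) and bounds the expected squared gradient norm after $T$ rounds by $\mathcal O(1/\sqrt T)$. Three issues limit this guarantee:

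- **Extreme clients:** Every client must be $L$-smooth with the same $L$. One device with badly scaled data therefore determines the bound for the whole population.
- **Heavy-tailed gradients:** Client gradients must be bounded. When even their variance is unbounded, the known optimal rates rely on clipping or normalisation, and FedGBO with SGDm uses neither.
- **No gain from local work:** As [1] points out, the bound gives no reason to prefer $K>1$. It also does not improve with the number $S$ of sampled clients.

We show that the first two issues lead to an answer to the third. A client that descends its own loss cannot report a large average gradient, because it has only a limited amount of loss to remove. Local training therefore limits the influence of sharply curved clients, which are the ones that slow down minibatch methods.

**Table 1.** Client visits $ST$ needed for small accuracy $\varepsilon$, with exact local gradients. In the heavy-tailed rows, client gradients have moments of order $p=2r/(r+1)$. The SGD upper bounds need only a uniform bound on this moment and a smooth global objective.

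| Analysis | Algorithm | Clients | Client visits |
|---|---|---|---|
| [1] | FedGBO | uniformly smooth, bounded gradients | $S(1-\beta)^{-1}\varepsilon^{-4}$ |
| Corollary 1 | FedGBO | uniformly smooth, bounded variance | $\varepsilon^{-4}$ |
| [15] | plain minibatch SGD | heavy-tailed | $\varepsilon^{-2p/(p-1)}$ |
| [13], [14] | clipped or normalised SGD | heavy-tailed | $\varepsilon^{-(3p-2)/(p-1)}$ |
| Theorem 3 | FedGBO, $K=1$ | heavy-tailed | $\Omega(\varepsilon^{-2p/(p-1)})$ |
| Corollary 2 | FedGBO, $K\gtrsim\varepsilon^{-2}$ | heavy-tailed | $\varepsilon^{-(3p-2)/(p-1)}$ |
| Theorem 2 | any zero-respecting method | heavy-tailed | $\Omega(\varepsilon^{-(3p-2)/(p-1)})$ |

We make three contributions:

1. We prove a convergence theorem for FedGBO that needs no uniform bound on client smoothness, gradients or gradient variance. It covers the setting of [1] and sharpens the bound there.
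2. We show that local steps improve the exponent of the leading term under heavy-tailed heterogeneity. To our knowledge, this is the first proof that local gradient steps alone, without clipping or normalisation, can reach the optimal nonconvex heavy-tailed exponent.
3. We give two lower bounds that match the leading term. One holds for all zero-respecting algorithms. The other holds for FedGBO with every choice of $K$, learning rate and momentum.

Section 2 reviews earlier work and Section 3 recalls the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

FedGBO with SGDm is the FedCM algorithm [3] with plain model averaging. Cheng et al. [4] gave the strongest nonconvex guarantee that we know for this family: $\mathcal O(\sqrt{L\Delta\sigma^2/(SKT)}+L\Delta/T)$, with no bound on heterogeneity. That result uses a separate server learning rate, a common smoothness constant, and participation of every client in every round. For partial participation they add control variates, and Zaccone et al. [5] showed that momentum alone remains affected by heterogeneity under cyclic participation. Bounded variance can be relaxed to growth conditions involving the loss [6], [7], but these conditions still make second moments finite.

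Proofs that local steps help usually assume that clients are alike. Examples use identical clients with third-order smoothness [8] or similar client Hessians [9], [10], [11]. Logistic regression is a special case where heterogeneous clients can also benefit [12]. Our result concerns general nonconvex losses, and the benefit comes from clients being very different.

For centralised training with gradient noise in $L^p$, $1<p\le2$, Zhang et al. [13] showed that clipped SGD needs $\varepsilon^{-(3p-2)/(p-1)}$ samples and that this is optimal. Normalised momentum achieves the same exponent [14]. For plain SGD, Fatkhullin et al. [15] obtained the slower $\varepsilon^{-2p/(p-1)}$, with a lower bound specific to SGD. In FL, Yang et al. [16] showed that FedAvg can diverge under heavy-tailed noise and restored convergence by clipping. The idea closest to ours is that of Asi and Duchi [17], who showed that proximal and truncated steps are stable where gradient steps are not. We quantify a related effect for explicit local steps.

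Our proofs borrow the auxiliary sequence for momentum from [18] and the treatment of loss-dependent variance from [6]. Theorem 2 combines the chain function of [19], the gating idea of [20], and the odd–even split of [21].

## 3 The FedGBO Algorithm

### 3.1 Algorithm Design

FedGBO with SGDm has a learning rate $\eta>0$ and a momentum parameter $0\le\beta<1$. We write
$$\theta=1-\beta,\qquad h=\theta\eta,\qquad \gamma=K\eta,\qquad \alpha=Kh=\theta\gamma .$$
Training starts from a model $x_0$ and momentum $m_0=0$. In round $t$, the server draws $S$ clients independently from the population. Each starts at $y_0=x_t$ and, with minibatch gradients $g_k$ at $y_k$, computes
$$y_{k+1}=y_k-\eta(\beta m_t+\theta g_k)=y_k-h(w_t+g_k),\qquad w_t=\beta m_t/\theta, \tag{1}$$
for $k=0,\dots,K-1$.

Let $\hat g_i=\frac1K\sum_kg_k$ be the average gradient of client $i$, and let $\tilde g_t$ be the mean of $\hat g_i$ over the sampled clients. The server averages the uploaded models, recovers $\tilde g_t$ from this average, and updates the momentum. The result is
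$$m_{t+1}=\beta m_t+\theta\tilde g_t,\qquad x_{t+1}=x_t-\gamma m_{t+1}. \tag{2}$$
This is the algorithm of [1] without any change. It reduces to minibatch SGDm for $K=1$ and to FedAvg for $\beta=0$.

### 3.2 Limiting Client Influence

Suppose that client $i$ has an $L_i$-smooth loss $f_i$, and define its loss gap
$$\Delta_i(x)=f_i(x)-\inf f_i\in[0,\infty].$$
A single gradient satisfies $\|\nabla f_i(x)\|^2\le2L_i\Delta_i(x)$, and equality is possible. With exact gradients, zero momentum and $hL_i\le1$, the descent lemma gives
$$\|\hat g_i\|^2\le 2\Delta_i(x)/\alpha .$$
Local training thus replaces $L_i$ by $1/\alpha$ for every client with $1/\alpha\le L_i\le K/\alpha$. Increasing $K$ widens this range. Momentum separates the level $1/\alpha$ from the global step size $\gamma=\alpha/\theta$. Lemma 1 in Appendix A extends this calculation to noisy gradients and nonzero momentum.

## 4 Convergence Analysis

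The objective is $F(x)=\mathbb E_i[f_i(x)]$ on $\mathbb R^d$, where the population may be finite or infinite. We take $f_i(x_0)$ and $\nabla f_i(x_0)$ to be integrable. Progress is measured by
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\|\nabla F(x_t)\|^2 .$$
The weighted average used in [1] is at most $(T/\tilde T)\,\mathcal E_T$, where $\tilde T=T-\beta/\theta>0$.

**Assumption 1** (Lower bound). *$F^*=\inf F$ is finite, and $F(x_0)-F^*\le\Delta$ for some $\Delta>0$.*

**Assumption 2** (Mean smoothness). *Each $\nabla f_i$ is $L_i$-Lipschitz, and $\mathbb E_i[L_i]\le L$.*

**Assumption 3** (Intra-client variance). *Given the past, each minibatch gradient of client $i$ is unbiased and has variance at most $\sigma_i^2$. Different client visits use independent minibatches.*

By dominated convergence, $\nabla F=\mathbb E_i[\nabla f_i]$ and $F$ is $L$-smooth.

Put $a_i=\alpha L_i$. We call a client *soft* if $a_i\le1/2$ and *stiff* otherwise. Fix a cutoff $\Lambda\in[1,K]$, which is used only in the analysis, and define
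$$u_i(x)^2=\begin{cases}\|\nabla f_i(x)\|^2+\sigma_i^2/K,& i\text{ soft},\\[2pt] 2\Delta_i(x)/\alpha+\mathbf 1\{a_i\le\Lambda\}\,a_i\sigma_i^2/K,& i\text{ stiff}.\end{cases} \tag{3}$$
The gradients of stiff clients do not appear in (3). Finally, let
$$U(x)=\mathbb E_i[u_i(x)^2],\qquad W=\mathbb E_i[\min\{a_i^2,a_i\}],\qquad \rho=W+\frac{L\gamma}{S}.$$

**Theorem 1** (Convergence of FedGBO under mean smoothness). *Let Assumptions 1–3 hold. Suppose that, for some $V,A\ge0$,*
$$U(x)\le\|\nabla F(x)\|^2+V+A\,(F(x)-F^*)\quad\text{for all }x. \tag{4}$$
*Suppose also that $L\gamma\le10^{-3}\theta$ and $\gamma T\rho A\le10^{-2}$. Let $\mathcal A$ be the event that no client with $a_i>\Lambda$ is sampled in the $T$ rounds. Then*
$$\mathbb E[\mathbf 1_{\mathcal A}\,\mathcal E_T]\le\frac{16\Delta}{\gamma T}+528\,\rho V,\qquad \mathbb P(\mathcal A^c)\le ST\,\mathbb P(a_i>\Lambda)\le\frac{STL\alpha}{\Lambda}. \tag{5}$$

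We first specialise the theorem to the setting of [1], where every client is soft.

**Corollary 1** (Uniformly smooth clients). *Let Assumptions 1–3 hold with $L_i\le L$ and $\sigma_i\le\sigma$, and let $\mathbb E_i\|\nabla f_i(x)-\nabla F(x)\|^2\le G^2$ for all $x$. If $L\gamma\le10^{-3}\theta$, then for every $T$,*
$$\mathbb E[\mathcal E_T]\le\frac{16\Delta}{\gamma T}+528\Big(\frac{L\gamma}{S}+(\theta L\gamma)^2\Big)\Big(G^2+\frac{\sigma^2}{K}\Big). \tag{6}$$

For heavy-tailed populations, we replace the variance bound by a condition on loss values.

**Assumption 4** (Loss moments). *For some $r\in(1,\infty]$ and $B\ge2\Delta$,*
$$\big(\mathbb E_i[\Delta_i(x)^r]\big)^{1/r}\le B\Big(1+\frac{F(x)-F^*}{\Delta}\Big)\quad\text{for all }x,$$
*with the essential supremum on the left when $r=\infty$.*

By Hölder's inequality, Assumptions 2 and 4 give client gradients a moment of order $p=2r/(r+1)$. They do not give a finite variance.

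For example, let client $i$ hold samples $(v,b)$ with $\|v\|,|b|\le Y_i$, and use the loss $(\tanh\langle v,x\rangle-b)^2$. We may take $L_i=4Y_i^2(1+Y_i)$, and we have $\Delta_i\le4(1+Y_i)$. Both assumptions hold with $r=2$ when $Y_i$ has a third moment. The gradient variance can be infinite when $Y_i$ has no fourth moment.

Write $r'=r/(r-1)$, with $r'=1$ for $r=\infty$, and set
$$D=\frac{L\Delta}{\varepsilon^2},\qquad Q=\Big(\frac{LB}{\varepsilon^2}\Big)^{r'}+\frac{\sigma^2}{K\varepsilon^2}.$$

**Corollary 2** (Heavy-tailed clients). *Let Assumptions 1–4 hold with $\sigma_i\le\sigma$, and let $0<\varepsilon^2\le L\Delta$ and $0<\delta<1$. For every $K,S\ge1$, there are $\eta$, $\beta$ and $T$ such that $\mathbb P(\mathcal E_T\le\varepsilon^2)\ge1-\delta$ and*
$$T\le C_{r,\delta}\left[\frac{DQ}{S}\Big(1+\frac DK\Big)^{\frac1{r-1}}+D\sqrt Q+\frac{SD^2}{K}\right], \tag{7}$$
*where $C_{r,\delta}$ depends only on $r$ and $\delta$.*

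The first term of (7) dominates when $S^2\le Q\min\{1,K/D\}$. For finite $r$ and fixed $S$, this holds for all $K$ once $\varepsilon$ is small, because $Q\ge D^{r'}$. We draw the following conclusions.

- **Relation to the original rate:** The step size $\tilde\eta$ in Theorem 1 of [1] absorbs a factor $1-\beta$ and equals our $\alpha$. With gradients bounded by $R$, that theorem has a noise term of at least $2L\gamma R^2/\theta$. In (6), this becomes a constant times $L\gamma(G^2+\sigma^2/K)/S$. Our step-size condition loses only a constant: when it fails, the earlier bound exceeds $R^2/500$, while $R^2$ is a trivial bound.

- **Effect of $K$:** Take $\sigma=0$, so that local steps bring no extra data. The leading term is $\varepsilon^{-2p/(p-1)}/S$ at $K=1$. It decreases as $K^{-1/(r-1)}$ until $K\approx D$, where it reaches $\varepsilon^{-(3p-2)/(p-1)}/S$. For $r<2$ the gain is superlinear in $K$, so even the total number $SKT$ of gradient evaluations falls.

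- **Setting $\beta$:** Under Assumption 2, $\rho\le L\gamma(\theta+1/S)$. The first part is the bias from local training and the second is sampling noise. Taking $1-\beta\approx1/S$ balances them and gives the linear speedup. This is the choice made in Corollary 2 when $K\gtrsim D$ and $S\le\sqrt Q$.

- **Heavy-tailed minibatch noise:** The uniform bound on $\sigma_i$ can be replaced by $\sigma_i^2\le L_is_i$ with $(\mathbb E_i[s_i^r])^{1/r}\le B$. The example above has this form with $s_i=1+Y_i$. Corollary 2 then holds with $(B,K,\sigma)$ replaced by $(2B,\sqrt K,0)$ in $Q$ and (7), as shown at the end of Appendix A.

## 5 Lower Bounds

In this section, an *instance* is a client population and starting point that satisfy Assumptions 1–4 with $\sigma=0$. Its dimension is unrestricted. Both theorems are proved in Appendix B.

### 5.1 Arbitrary Local Computation

A *zero-respecting* algorithm starts at $0$ and may query each sampled client's gradient any finite number of times. A query may use only coordinates that were nonzero in a gradient from an earlier round, or in an earlier answer during the same visit. The model $x_t$ may use only coordinates found before round $t$. This class contains FedGBO, as well as clipped, normalised and variance-reduced updates.

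**Theorem 2** (Lower bound for zero-respecting algorithms). *For each $r\in(1,\infty]$ there is $c_r>0$ with the following property. If $\varepsilon^2\le c_rL\Delta$, there is an instance on which every zero-respecting algorithm run for*
$$T\le c_rD\,(1+Q/S)$$
*rounds has $\min_{t\le T}\|\nabla F(x_t)\|>\varepsilon$ with probability at least $1/2$.*

FedGBO is therefore optimal in this class, up to constants, when $K\ge D$ and $S\le\sqrt Q$.

### 5.2 A Limited Number of Local Steps

**Theorem 3** (Lower bound for FedGBO). *For each $r\in(1,\infty]$ there is $c'_r>0$ with the following property. Let $\varepsilon^2\le c'_rL\Delta$. For all $K,S\ge1$, $\eta>0$, $0\le\beta<1$ and*
$$T\le c'_r\,\frac{DQ}{S}\Big(1+\frac DK\Big)^{\frac1{r-1}},$$
*there is an instance on which FedGBO has $\mathcal E_T>\varepsilon^2$ with probability at least $1/20$.*

For any fixed $\delta<1/20$, the leading term of (7) is thus tight, including its dependence on $K$. The case $K=1$ shows that, for finite $r$, no constant tuning of minibatch SGDm matches FedGBO with many local steps.

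Theorem 3 concerns constant hyperparameters and the averaged criterion $\mathcal E_T$. We do not claim that the last two terms of (7) are necessary.

## 6 Conclusion

We extended the convergence theorem for FedGBO to populations with unbounded smoothness constants and infinite gradient variance, and sharpened it under its original assumptions. Local steps limit the influence of stiff clients, while global momentum gives linear speedup in the number of sampled clients. Together they let the unmodified algorithm reach the optimal exponent previously obtained by clipping or normalisation, and we determined how many local steps this takes. The exact complexity for very large $S$, and the corresponding results for RMSProp and Adam, are left open.

## Appendix A: Proof of the Upper Bounds

We analyse a *truncated run* of (2), in which a sampled client with $a_i>\Lambda$ contributes $\hat g_i=0$. With the same random draws, this run coincides with FedGBO on the event $\mathcal A$. Lemmas 1–3 refer to the truncated run, under the hypotheses of Theorem 1. We put
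$$\lambda=L\gamma/\theta\le10^{-3},$$
and note that $W\le L\alpha\le L\gamma\le\lambda$.

**Lemma 1** (Bounding one client's contribution). *Fix a client $i$, a starting point $x$ and a vector $w$ in (1). Let $[\![X]\!]=(\mathbb E\|X\|^2)^{1/2}$, with the expectation over minibatches. Write $u_i=u_i(x)$ and $\omega_i=\min\{a_i,\sqrt{a_i}\}$. Then*
$$\|\mathbb E\hat g_i-\nabla f_i(x)\|\le4\omega_iu_i+2a_i\|w\|,\qquad [\![\hat g_i]\!]\le3u_i+\sqrt{2a_i}\,\|w\|. \tag{8}$$

*Proof.* For $a_i\le\Lambda$, let $\bar g_i=\frac1K\sum_k\nabla f_i(y_k)$. The minibatch errors are martingale differences, so
$$\mathbb E\hat g_i=\mathbb E\bar g_i,\qquad [\![\hat g_i-\bar g_i]\!]\le\sigma_i/\sqrt K .$$

*Case $a_i\le1/2$.* Here $\|\nabla f_i(x)\|+\sigma_i/\sqrt K\le\sqrt2u_i$. Let $e=\max_{k\le K}[\![y_k-x]\!]$, which is finite. Summing (1) gives
$$e\le\alpha\big(\|w\|+\|\nabla f_i(x)\|+L_ie+\sigma_i/\sqrt K\big),$$
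so $e\le2\alpha(\sqrt2u_i+\|w\|)$. Therefore
$$[\![\bar g_i-\nabla f_i(x)]\!]\le L_ie\le2a_i(\sqrt2u_i+\|w\|),$$
which proves the first bound. It also gives $[\![\hat g_i]\!]\le2\sqrt2u_i+2a_i\|w\|$. The second bound follows because $2a_i\le\sqrt{2a_i}$.

*Case $1/2<a_i\le\Lambda$.* Now $hL_i=a_i/K\le1$. Write $v_k=\nabla f_i(y_k)$. Conditionally on the past, smoothness gives
$$\begin{aligned}\mathbb E f_i(y_{k+1})&\le f_i(y_k)-h\langle v_k,v_k+w\rangle+\frac h2\|v_k+w\|^2+\frac{L_ih^2\sigma_i^2}2\\&=f_i(y_k)-\frac h2\|v_k\|^2+\frac h2\|w\|^2+\frac{L_ih^2\sigma_i^2}{2}.\end{aligned}$$
Sum over $k$, use $f_i(y_K)\ge\inf f_i$, and divide by $\alpha/2$. By Jensen's inequality,
$$[\![\bar g_i]\!]^2\le\frac1K\sum_k\mathbb E\|v_k\|^2\le\frac{2\Delta_i(x)}\alpha+\|w\|^2+\frac{a_i\sigma_i^2}K=u_i^2+\|w\|^2 .$$
Every stiff client also satisfies
$$\|\nabla f_i(x)\|\le\sqrt{2L_i\Delta_i(x)}\le\sqrt{a_i}\,u_i. \tag{9}$$
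The bias is thus at most $(1+\sqrt{a_i})u_i+\|w\|$. Since $\sigma_i/\sqrt K\le\sqrt2u_i$, we also have $[\![\hat g_i]\!]\le(1+\sqrt2)u_i+\|w\|$. Both bounds in (8) follow from $2a_i>1$ and $1+\sqrt{a_i}\le4\omega_i$.

*Case $a_i>\Lambda$.* Here $\hat g_i=0$ and $\omega_i=\sqrt{a_i}$, so (9) suffices. ∎

Let $\mathbb E_t$ denote expectation given the history before round $t$, and define
$$b_t=\mathbb E_t\tilde g_t-\nabla F(x_t),\qquad N_t=\mathbb E_t\|\tilde g_t-\mathbb E_t\tilde g_t\|^2 .$$

**Lemma 2** (Bounding the bias and variance of a round).
$$\|b_t\|^2\le32\,W\,U(x_t)+8\lambda^2\|m_t\|^2,\qquad N_t\le\frac{18\,U(x_t)+4\lambda\|m_t\|^2}{S}.$$

*Proof.* Average the first bound in (8) over $i$. By Cauchy–Schwarz and $\mathbb E_i[\omega_i^2]=W$,
$$\|b_t\|\le4\sqrt{W\,U(x_t)}+2L\alpha\|w_t\|.$$
Squaring and using $L\alpha\|w_t\|\le L\gamma\|m_t\|\le\lambda\|m_t\|$ proves the first claim.

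The $S$ contributions are conditionally independent and identically distributed, so
$$SN_t\le\mathbb E_i[\![\hat g_i]\!]^2\le18\,U(x_t)+4L\alpha\|w_t\|^2 .$$
The second claim follows from $L\alpha\|w_t\|^2\le\lambda\|m_t\|^2$. ∎

**Lemma 3** (Descent). *Let $z_t=x_t-(\gamma\beta/\theta)m_t$ and*
$$\mathcal L_t=F(z_t)-F^*+\frac{\gamma\lambda}{\theta}\|m_t\|^2 .$$
*Then*
$$\mathbb E_t\mathcal L_{t+1}\le(1+66\gamma\rho A)\,\mathcal L_t-\frac\gamma8\|\nabla F(x_t)\|^2+33\gamma\rho V. \tag{10}$$

*Proof.* Write $G_t=\nabla F(x_t)$. By (2), $z_{t+1}=z_t-\gamma\tilde g_t$. By smoothness, $\|\nabla F(z_t)-G_t\|\le\lambda\|m_t\|$. Since $L\gamma\le1$,
$$\begin{aligned}\mathbb E_tF(z_{t+1})-F(z_t)&\le-\gamma\langle\nabla F(z_t),G_t+b_t\rangle+\frac\gamma2\|G_t+b_t\|^2+\frac{L\gamma^2}2N_t\\&=-\frac\gamma2\|\nabla F(z_t)\|^2+\frac\gamma2\|\nabla F(z_t)-G_t-b_t\|^2+\frac{L\gamma^2}2N_t\\&\le\gamma\Big[-\frac14\|G_t\|^2+\frac32\lambda^2\|m_t\|^2+\|b_t\|^2+\frac{L\gamma}2N_t\Big].\end{aligned}$$
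The last step uses $\|\nabla F(z_t)\|^2\ge\frac12\|G_t\|^2-\lambda^2\|m_t\|^2$. Convexity of the squared norm gives
$$\mathbb E_t\|m_{t+1}\|^2\le\beta\|m_t\|^2+2\theta\|G_t\|^2+2\theta\|b_t\|^2+\theta^2N_t .$$
Combine the two inequalities, using $\lambda\theta=L\gamma$:
$$\frac{\mathbb E_t\mathcal L_{t+1}-\mathcal L_t}{\gamma}\le-\Big(\frac14-2\lambda\Big)\|G_t\|^2-\Big(\lambda-\frac32\lambda^2\Big)\|m_t\|^2+(1+2\lambda)\|b_t\|^2+\frac32L\gamma N_t .$$

Now insert Lemma 2. The coefficient of $\|m_t\|^2$ becomes at most $-\lambda+16\lambda^2\le0$, and that of $U(x_t)$ is at most $33\rho$. After applying (4), the coefficient of $\|G_t\|^2$ is at most $-\frac14+68\lambda\le-\frac18$, because $\rho\le2\lambda$.

It remains to bound $F(x_t)-F^*$. Smoothness, Young's inequality and $\|\nabla F(z_t)\|^2\le2L(F(z_t)-F^*)$ give
$$F(x_t)-F^*\le2(F(z_t)-F^*)+L\|x_t-z_t\|^2\le2\mathcal L_t .$$
This proves (10). ∎

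**Proof of Theorem 1.** We have $\mathcal L_0\le\Delta$, $\mathcal L_T\ge0$ and $(1+66\gamma\rho A)^T\le e^{0.66}<2$. Taking expectations in (10) and unrolling gives
$$\frac\gamma8\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le2\Delta+66\gamma T\rho V$$
for the truncated run. The two runs agree on $\mathcal A$, which proves the first part of (5). The second part follows from a union bound and Markov's inequality. ∎

**Proof of Corollary 1.** Every client has $a_i\le L\alpha\le10^{-3}$. Hence all clients are soft, $\mathcal A$ always holds, and $W\le(\theta L\gamma)^2$. Also $\mathbb E_i\|\nabla f_i(x)\|^2\le\|\nabla F(x)\|^2+G^2$. Thus (4) holds with $V=G^2+\sigma^2/K$ and $A=0$. ∎

**Proof of Corollary 2.** Take $\Lambda=K$ and $c=(10^{-5}\delta)^{r'}$. Define
$$\theta=\min\Big\{\max\Big\{\frac1S,\frac1{\sqrt Q}\Big\},\frac{\delta^2\Lambda}{130\,SD}\Big\},\qquad \kappa=\min\{1,S\theta\},\qquad a=c\min\Big\{\frac{\kappa^{r'}}Q,\theta^2\Big\}.$$
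Since $Q\ge1$, we have $0<\theta\le1$. Run FedGBO with
$$\beta=1-\theta,\qquad \gamma=K\eta=\frac a{L\theta},\qquad T=\Big\lceil\frac{64\Delta}{\delta\gamma\varepsilon^2}\Big\rceil .$$
Then $L\alpha=a$ and $L\gamma/\theta\le c\le10^{-3}$. As $D\ge1$, we also have $\gamma T\le65\Delta/(\delta\varepsilon^2)$.

*Checking (4).* Soft clients satisfy $\|\nabla f_i(x)\|^2\le2a_i\Delta_i(x)/\alpha$, and stiff clients satisfy $\min\{1,a_i\}>1/2$. Therefore
$$u_i(x)^2\le\frac4\alpha\,\Delta_i(x)\min\{1,a_i\}+(1+a_i)\frac{\sigma^2}K. \tag{11}$$
We have $\mathbb E_i[\min\{1,a_i\}^{r'}]\le\mathbb E_i[a_i]\le a$. Hölder's inequality and Assumption 4 now give (4) with
$$V=4LB\,a^{-1/r}+2\sigma^2/K,\qquad A=V/\Delta .$$

*Bounding the failure probability.* We have $\rho\le a+a/(S\theta)\le2a/\kappa$. The definitions of $a$ and $Q$ give
$$\rho V\le\frac{8LB\,a^{1/r'}}\kappa+\frac{4a\sigma^2}{\kappa K}\le(8c^{1/r'}+4c)\,\varepsilon^2\le1.2\cdot10^{-4}\,\delta\varepsilon^2 .$$
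Hence $\gamma T\rho A\le65\cdot1.2\cdot10^{-4}<10^{-2}$, and Theorem 1 applies. It yields $\mathbb E[\mathbf 1_{\mathcal A}\mathcal E_T]\le\delta\varepsilon^2/2$ and
$$\mathbb P(\mathcal A^c)\le\frac{S\theta L\gamma T}{\Lambda}\le\frac{65\,S\theta D}{\delta\Lambda}\le\frac\delta2 .$$
By Markov's inequality, $\mathbb P(\mathcal E_T>\varepsilon^2)\le\delta$.

*Counting rounds.* Our choices give
$$T\le\frac{65D\theta}{\delta a}\le\frac{65D}{\delta c}\Big(\frac{\theta Q}{\kappa^{r'}}+\frac1\theta\Big),\qquad \frac1\theta\le\sqrt Q+\frac{130\,SD}{\delta^2\Lambda}.$$
If $S\theta>1$, then $\kappa=1$ and $\theta\le Q^{-1/2}$, so $\theta Q/\kappa^{r'}\le\sqrt Q$. Otherwise,
$$\frac{\theta Q}{\kappa^{r'}}=\frac QS\,\kappa^{-1/(r-1)},\qquad \kappa\ge\min\Big\{1,\frac{\delta^2\Lambda}{130D}\Big\}.$$
In both cases (7) follows. ∎

*Heavy-tailed minibatch noise.* If $\sigma_i^2\le L_is_i$, take $\Lambda=\sqrt K$. The noise term in (3) is then at most $a_is_i/\alpha$ for soft clients and at most $s_i/\alpha$ for stiff clients. Thus (11) holds with $\Delta_i(x)+s_i$ in place of $\Delta_i(x)$ and with $\sigma=0$. The rest of the proof applies with $2B$ in place of $B$.

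## Appendix B: Proof of the Lower Bounds

We write $x^{(j)}$ for coordinate $j$ of $x$.

**Proof of Theorem 2.** We use the chain function of [19]. Let $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-v^2/2}\,dv$. Both functions are smooth, with bounded values and bounded first and second derivatives. On $\mathbb R^M$, with the convention $x^{(0)}=1$, put
$$J_j(x)=\Psi(-x^{(j-1)})\Phi(-x^{(j)})-\Psi(x^{(j-1)})\Phi(x^{(j)}),\qquad \bar f=\sum_{j=1}^MJ_j .$$
Lemma 2 of [19] shows that $\|\nabla\bar f(x)\|>1$ whenever $|x^{(j)}|<1$ for some $1\le j\le M$.

*The clients.* Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/8,\infty)$. Define
$$H_j(x)=\chi\Big(\sum_{l\ge j}(x^{(l)})^2\Big)J_j(x).$$
On the support of $H_j$, we have $|x^{(j-1)}|\ge1/2$ and $\sum_{l\ge j}(x^{(l)})^2\le1/8$. These closed sets are pairwise disjoint.

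Let $H_{\rm odd}$ and $H_{\rm even}$ be the sums of $H_j$ over odd and even $j$. By disjointness, their values and Hessian norms are bounded by an absolute constant. The Hessian of $\bar f$ is tridiagonal with bounded entries, and $|\bar f|=\mathcal O(M)$.

For $q\le1/4$, a client is *common* with probability $1-2q$ and has loss
$$\frac{\bar f-H_{\rm odd}-H_{\rm even}}{1-2q}.$$
Otherwise it is *rare*, with loss $H_{\rm odd}/q$ or $H_{\rm even}/q$, each with probability $q$. The mean loss is $\bar f$. There is an absolute constant $C$ such that $\mathbb E_i[L_i]\le C$, the loss gaps of $\bar f$ and of common clients are at most $CM$, and those of rare clients are at most $C/q$.

*Scaling.* Replace each loss $f$ by $(C\varepsilon^2/L)\,f(Lx/(C\varepsilon))$, and set
$$\zeta=C^2\varepsilon^2/L,\qquad M=\lfloor\Delta/\zeta\rfloor,\qquad q=(4\zeta/B)^{r'}.$$
For small $c_r$, we have $M\ge1$ and $q\le1/4$. Assumptions 1–3 hold. Assumption 4 holds because
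$$\big(\mathbb E_i[\Delta_i(x)^r]\big)^{1/r}\le\zeta M+2\zeta q^{-1/r'}\le\Delta+B/2\le B .$$
Moreover, $\|\nabla F(x)\|>\varepsilon$ whenever $x^{(M)}=0$.

*Progress per round.* Scaling does not affect supports, so consider the unscaled functions. Let $x$ be supported on its first $k$ coordinates, and let $l>k$. Since $\Psi(0)=\Psi'(0)=0$, we have $\partial_lJ_j(x)=0$ unless $j=l=k+1$. The factor involving $\chi$ has zero derivative in coordinate $l$, and it equals $1$ for $j=k+1$. Hence $\partial_lH_j(x)=\partial_lJ_j(x)$ for all $j$.

A common client therefore never reveals a coordinate beyond $k$. A rare client can reveal $k+1$ only if that index has its parity, and it then cannot reveal $k+2$. So the largest known coordinate grows by at most one per round, and only in rounds that contain a rare client.

The expected number of such rounds is at most $2qST$. If $T<M$ or $T\le M/(4qS)$, coordinate $M$ remains zero with probability at least $1/2$. Since $M=\Theta(D)$ and $1/q=\Theta_r(Q)$, the theorem follows. ∎

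The next proof uses a trade-off for quadratic losses: a run that forgets its starting point quickly must react strongly to a single unusual client. Put $\ell_0=L/2$. Suppose that the losses are separable and that, in one coordinate $X$, every sampled client has loss $\ell_0X^2/2$. Solving (1) with $w_t=\beta(X_{t-1}-X_t)/\alpha$ gives
$$X_{t+1}=(1-\mu)X_t+\frac{\beta\mu}{\alpha\ell_0}(X_t-X_{t-1}),\qquad \mu=1-(1-h\ell_0)^K, \tag{12}$$
where $X_{-1}=X_0$.

**Lemma 4** (Forgetting and sensitivity). *Let $\phi$ solve (12) with $\phi_{-1}=\phi_0=1$. Let $\psi$ solve it for $t\ge1$ with $\psi_0=0$ and $\psi_1=\alpha\ell_0$. For each $n\ge1$, either $|\phi_t|\ge1/2$ for all $0\le t\le n$, or*
$$\Big(\sum_{t=0}^n\phi_t^2\Big)\Big(\sum_{t=1}^n\psi_t^2\Big)\ge\frac18 .$$

*Proof.* If $\alpha\ell_0\ge1$, the terms $\phi_0$ and $\psi_1$ suffice. Otherwise $0<\mu\le\alpha\ell_0$. The sequence $\phi_{t-1}-\phi_t$ solves (12) for $t\ge1$ and begins with $0,\mu$. It therefore equals $\mu\psi_t/(\alpha\ell_0)$, which is at most $|\psi_t|$ in absolute value.

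If $|\phi_s|<1/2$ for some $s\le n$, then by Cauchy–Schwarz,
$$\frac34\le1-\phi_s^2=\sum_{t=1}^s(\phi_{t-1}-\phi_t)(\phi_{t-1}+\phi_t)\le2\Big(\sum_{t=1}^n\psi_t^2\Big)^{1/2}\Big(\sum_{t=0}^n\phi_t^2\Big)^{1/2}.$$
Squaring gives the claim, since $9/64\ge1/8$. ∎

**Proof of Theorem 3.** Theorem 2 applies when $T\le c_rD(1+Q/S)$. For small $c'_r$, this covers the cases $K\ge D$ and $r=\infty$. We may therefore assume $r<\infty$, $K<D$ and $T>c_rD(1+Q/S)$. Since $Q\ge D\ge1/c'_r$, a small enough $c'_r$ ensures $T\ge2$ and $ST\ge K$.

*The clients.* Choose a probability $q$ and a curvature $\ell$ as follows.

- If $hLST\ge4\pi$, let $q=1/(ST)$. Let $\ell$ be the largest number at most $L/(2q)$ for which $h\ell$ is a positive integer multiple of $2\pi$.
- Otherwise, let $q=K/(ST)$ and $\ell=L/(4\pi q)$. Then $Kh\ell<1$.

In both cases,
$$1\le qST\le K,\qquad \frac L{4\pi q}\le\ell\le\frac L{2q}. \tag{13}$$

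Put $H=Bq^{-1/r}/2$ and $M=80(ST)^2$, and use coordinates $0,\dots,M$. With probability $1-q$, a client has loss $\ell_0\|x\|^2/2$. Otherwise it is *rare* and has loss
$$\frac{\ell_0}2\sum_{l\ne j}(x^{(l)})^2\pm H\sin\big(\sqrt{\ell/H}\;x^{(j)}\big),$$
with the sign and the index $j\in\{1,\dots,M\}$ uniform and independent. Then
$$F(x)=\frac{\ell_0}2\Big[(x^{(0)})^2+\Big(1-\frac qM\Big)\sum_{j\ge1}(x^{(j)})^2\Big].$$
Start with $x_0^{(0)}=\sqrt{2\Delta/\ell_0}$ and all other coordinates zero. We have $F^*=0$, $F(x_0)=\Delta$ and $\mathbb E_i[L_i]\le\ell_0+q\ell\le L$.Each loss gap is at most $2F(x)$, plus $2H$ for a rare client. Its $r$-th moment norm is thus at most $2F(x)+B$. Assumption 4 follows from $B\ge2\Delta$.

*The effect of one rare client.* Coordinate $j\ge1$ of the model and momentum stays zero until a rare client with index $j$ is drawn. For that client, the phase $\tau_k=\sqrt{\ell/H}\,y_k^{(j)}$ satisfies
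$$\tau_0=0,\qquad \tau_{k+1}=\tau_k\mp h\ell\cos\tau_k .$$
In the first case above, every $\tau_k$ is a multiple of $2\pi$. In the second, $|\tau_k|\le1$. Either way, $\cos\tau_k\ge1/2$. Coordinate $j$ of the client's average gradient is therefore $\pm\Gamma$, for a fixed number $\Gamma\ge\sqrt{H\ell}/2$.

Suppose that this client appears in round $s$ and is the only one drawn with index $j$. Then $x_s^{(j)}=0$ and $x_{s+1}^{(j)}=\mp\alpha\Gamma/S$, and (12) applies afterwards. Thus
$$\ell_0\,|x_{s+t}^{(j)}|=\frac\Gamma S\,|\psi_t| .$$

*Adding the effects.* Let $n=\lfloor T/2\rfloor$, and let $Z$ count the rare clients in the first $n$ rounds. Then $\mathbb EZ\ge qST/3\ge1/3$, so $\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ\le4(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge qST/6)\ge1/16$.

The probability that two rare clients in the whole run share an index is at most $(ST)^2/M=1/80$. So, with probability at least $1/20$, all indices are distinct and $Z\ge qST/6$.

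On this event, use $x_t^{(0)}=\phi_tx_0^{(0)}$ and $1-q/M\ge1/2$ to obtain
$$T\mathcal E_T\ge L\Delta\sum_{t=0}^n\phi_t^2+\frac{Z\Gamma^2}{4S^2}\sum_{t=1}^n\psi_t^2 . \tag{14}$$
By (13),
$$Z\Gamma^2\ge\frac{LH\,ST}{96\pi}\ge\frac{LB\,ST}{192\pi}\Big(\frac{ST}K\Big)^{1/r}.$$

If the first alternative of Lemma 4 holds, (14) gives $\mathcal E_T\ge L\Delta/8>\varepsilon^2$. Otherwise, the AM–GM inequality in (14) gives, for an absolute constant $c_0>0$,
$$\mathcal E_T\ge\frac{c_0\,L\sqrt{\Delta B}}{K^{1/(2r)}(ST)^{1/(2r')}}=c_0\,\varepsilon^2\left[\frac{DQ\,(D/K)^{1/(r-1)}}{ST}\right]^{1/(2r')}.$$
Since $K<D$, the assumed bound on $T$ makes the bracket at least $2^{-1/(r-1)}/c'_r$. For small enough $c'_r$, this gives $\mathcal E_T>\varepsilon^2$. ∎
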